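# A SHORT PROOF OF THE EXTREME POINT THEOREM FOR SYMMETRIC, COHERENT CAPACITIES

Claude

*Autonomous unpublished manuscript*

Symmetric, coherent Choquet capacities on $[0,1]$ are described by doubly star-shaped distribution functions. Kadane and Wasserman characterized the extreme points of the set of continuous functions of this kind. We give a short, self-contained proof of their theorem. After an affine substitution, both implications are read from the same three inequalities, and one explicit formula splits every function that is not extreme. We also find the additional condition that is needed if a jump at the origin is allowed.

**1. Introduction.** An *upper probability*, or *coherent capacity*, on the Borel subsets of $[0,1]$ has the form $C(A)=\sup_{P\in M}P(A)$, where $M$ is a nonempty family of probability measures. It is *symmetric* if its value on a nonempty set depends only on the Lebesgue measure of the set. It is then determined by its *distribution function* $F(x)=C([0,x])$. A function $F\colon[0,1]\to[0,1]$ is *doubly star-shaped* if the region $\{(x,y)\in[0,1]^2;\ y\le F(x)\}$ contains the segments that join each of its points to $(0,0)$ and to $(1,1)$.

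Upper probabilities are a standard tool in robust inference [Huber and Strassen (1973) and Walley (1991)]. Kadane and Wasserman (1996) identified the distribution functions of the symmetric ones with the doubly star-shaped functions; see also Aouani and Chateauneuf (2008). Their main result, Theorem 3.2 of their paper, describes the extreme points of this class in terms of a function $\alpha$ and a number $c$ attached to $F$. They treat the members of the class as continuous, and we do so as well until Section 4.

The only earlier proof known to us is the original one. It first builds a nonlinear correspondence between $F$ and $(\alpha,c)$, whose range is described by a divergent integral and a bound on $c$. It then perturbs $c$ and $\alpha$ separately. The perturbation of $\alpha$ requires a localization, a small parameter and a check that the new pairs remain in the range. The localization also takes for granted that, if $0<\alpha<1$ on a set of positive measure, then $\alpha$ is bounded away from 0 and 1 on some interval. This can fail (Example 3.2).

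The proof below needs none of these steps. We replace $F$ by $h(x)=(F(x)-x)/(1-x)$ and show that the two functions $(1\pm\varphi)h$ are always admissible when

$$
\varphi(x)=\frac{1-h(1-)}{2}+\int_x^1\alpha(u)(1-\alpha(u))\,du .
$$

The two conditions of the theorem say precisely that the two terms of $\varphi$ vanish. Apart from elementary calculus, we use only the fact that a locally Lipschitz function is the integral of its almost everywhere derivative.

Several ingredients are borrowed. The bounds on $F'$, the idea of multiplying $F(x)-x$ by factors $1\pm\varphi$, and the use of tight constraints to prove sufficiency are all present in Kadane and Wasserman (1996). Integrating the slack in a derivative constraint is a familiar device for unit balls of Lipschitz functions, whose extreme points are studied in Roy (1968) and Farmer (1994). A closely related problem, for semilinear copulas, was solved by Durante, Fernández-Sánchez and Úbeda-Flores (2022). We cite that work following Maislinger and Trutschnig (2024) and have not compared its proof with ours. Our contribution is the single global perturbation above and the short argument that it permits.

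Section 2 makes the substitution. Section 3 states and proves the theorem (Theorem 3.1) and gives examples. Section 4 deals with jumps at the origin, and Section 5 concludes.

**2. An affine transform of the distribution functions.** Let $\mathcal F$ be the set of continuous, doubly star-shaped functions. For $F\in\mathcal F$ and $0<x<1$, put

$$
h(x)=\frac{F(x)-x}{1-x},
$$

so that

$$
\frac{F(x)}{x}=1+\frac{1-x}{x}\,h(x),\qquad \frac{1-F(x)}{1-x}=1-h(x). \tag{1}
$$

Write $Dh(x)=x(1-x)h'(x)$, and note that $D$ obeys the product rule. Let $\mathcal H$ be the convex set of locally Lipschitz functions $h$ on $(0,1)$ such that

$$
0\le Dh\le h\quad\text{a.e.},\qquad h(1-)\le 1. \tag{2}
$$

The limit $h(1-)$ exists because $Dh\ge0$ makes $h$ nondecreasing.

LEMMA 2.1. *The map $F\mapsto h$ is an affine bijection from $\mathcal F$ onto $\mathcal H$. Each $h\in\mathcal H$ is either identically zero or everywhere positive.*

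PROOF. In the definition of a doubly star-shaped function it is enough to test the points $(x,F(x))$. The definition therefore says that $F(1)=1$ and that the slopes $F(x)/x$ and $(1-F(x))/(1-x)$ are nonincreasing on $(0,1]$ and $[0,1)$, respectively. In particular, $x\le F(x)\le1$. By (1),

$$
0\le h\le1,\qquad h\text{ is nondecreasing},\qquad \frac{1-x}{x}\,h\text{ is nonincreasing}. \tag{3}
$$

Any $h$ with these properties satisfies

$$
0\le h(y)-h(x)\le\frac{y-x}{x(1-y)}\,h(x),\qquad 0<x<y<1 .
$$

Hence it is locally Lipschitz, and it vanishes everywhere if it vanishes at one point.

Conversely, if $h$ satisfies (3), then $x+(1-x)h(x)$ has a unique continuous extension $F\colon[0,1]\to[0,1]$. We have $F(1)=1$, and (1) shows that $F\in\mathcal F$. Finally, (2) and (3) are equivalent for locally Lipschitz $h$, since $(1-x)h/x$ has derivative $(Dh-h)/x^2$ almost everywhere. $\square$

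The theorem is stated in terms of the following quantities of Kadane and Wasserman:

$$
\alpha(x)=\frac{F'(x)-(1-F(x))/(1-x)}{F(x)/x-(1-F(x))/(1-x)},\qquad c=F(\tfrac12)-\tfrac12,
$$

$$
c_\alpha=\inf_{0<x<1}\,(1-x)\exp\left\{-\int_{1/2}^x\frac{\alpha(u)-u}{u(1-u)}\,du\right\}.
$$

When $F(x)\equiv x$, that is, when $h\equiv0$, the convention is $\alpha\equiv1$.

LEMMA 2.2. *If $h>0$ and $m=h(1-)$, then $\alpha=Dh/h$ almost everywhere, $c>0$ and $c_\alpha=c/m$.*

PROOF. By (1) and the identity $F'=1-h+(1-x)h'$, the numerator of $\alpha$ is $(1-x)h'$ and its denominator is $h/x$. So $\alpha=Dh/h$, and the integrand in $c_\alpha$ is the derivative of the locally Lipschitz function $\log\{(1-u)h(u)\}$. Since $c=h(1/2)/2>0$, we obtain $c_\alpha=\inf_x c/h(x)=c/m$. $\square$

**3. The extreme points.**

THEOREM 3.1 [Kadane and Wasserman (1996)]. *A function $F\in\mathcal F$ is an extreme point of $\mathcal F$ if and only if*

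(i) *$\alpha(x)\in\{0,1\}$ for almost every $x$, and*

(ii) *$c\in\{0,c_\alpha\}$.*

PROOF. By Lemma 2.1 we may work in $\mathcal H$. The function $h\equiv0$ satisfies (i) and (ii), and it is extreme because all members of $\mathcal H$ are nonnegative. So let $h>0$ and $m=h(1-)\in(0,1]$. By (2) and Lemma 2.2, $0\le\alpha\le1$ almost everywhere, and (ii) means that $m=1$.

Any two members of $\mathcal H$ with midpoint $h$ can be written as $h_\pm=(1\pm\varphi)h$, where $\varphi=h_+/h-1$ is locally Lipschitz and has a finite limit at 1. For any $\varphi$ with these two properties, the product rule gives

$$
\frac{Dh_\pm}{h}=\alpha\pm(\alpha\varphi+D\varphi),\qquad
\frac{h_\pm-Dh_\pm}{h}=(1-\alpha)\pm\big((1-\alpha)\varphi-D\varphi\big).
$$

By (2), then, $h_+$ and $h_-$ both belong to $\mathcal H$ if and only if

$$
|\alpha\varphi+D\varphi|\le\alpha,\qquad |(1-\alpha)\varphi-D\varphi|\le1-\alpha,\qquad m\,|\varphi(1-)|\le1-m, \tag{4}
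$$

where the first two inequalities are required almost everywhere. Thus $h$ is extreme exactly when $\varphi\equiv0$ is the only solution of (4).

Assume (i) and (ii), and let $\varphi$ solve (4). The first inequality gives $D\varphi=0$ almost everywhere on $\{\alpha=0\}$, and the second gives the same on $\{\alpha=1\}$. So $\varphi$ is constant. By the third inequality the constant is 0. Hence $h$ is extreme.

For the converse, take

$$
\varphi(x)=\frac{1-m}{2}+\int_x^1\alpha(u)(1-\alpha(u))\,du. \tag{5}
$$

Then $0\le\varphi\le\frac34$ and $|D\varphi|\le\frac14\alpha(1-\alpha)$ almost everywhere, so the first two inequalities in (4) follow from the triangle inequality. The third holds because $\varphi(1-)=(1-m)/2$. If $h$ is extreme, this $\varphi$ must vanish identically. Both terms in (5) are nonnegative, so $m=1$ and $\alpha(1-\alpha)=0$ almost everywhere. These are (ii) and (i). $\square$

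The following examples illustrate the two conditions.

EXAMPLE 3.1 (Standard neighborhoods). Let $0<\varepsilon<1$. For $\varepsilon$-contamination, $F(x)=(1-\varepsilon)x+\varepsilon$, we have $h\equiv\varepsilon$ and $\alpha\equiv0$, so only (ii) fails. For total variation, $F(x)=\min\{x+\varepsilon,1\}$, we have $m=1$ and $\alpha(x)=x$ on $(0,1-\varepsilon)$, so only (i) fails. For $F(x)=\min\{x/\varepsilon,1\}$, we have $m=1$ and $\alpha=I_{(0,\varepsilon)}$ almost everywhere, so $F$ is extreme.

EXAMPLE 3.2 (A Cantor set). Let $K\subset[1/4,3/4]$ be closed and nowhere dense, with positive measure. For $0<\theta\le1$, put

$$
h(x)=\exp\left\{-\int_x^1\frac{\theta I_K(u)}{u(1-u)}\,du\right\}.
$$

Then $h\in\mathcal H$, $m=1$ and $\alpha=\theta I_K$ almost everywhere.

If $\theta=1/2$, then $F$ is not extreme, and (5) splits it. Yet every interval has a subinterval on which $\alpha=0$, so there is no interval on which $\alpha$ is bounded away from 0 and 1.

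If $\theta=1$, then $F$ is extreme. On an open interval where $F$ is affine, $\alpha$ is continuous and vanishes on the dense complement of $K$, so it vanishes throughout. Such an interval meets $K$ in a null set. Thus an extreme point need not be piecewise linear.

**4. The discontinuous case.** The definition of a doubly star-shaped function does not itself force continuity at 0. Let $\mathcal F^*$ be the set of all doubly star-shaped functions. The derivation of (3) did not use continuity. So each $F\in\mathcal F^*$ yields some $h\in\mathcal H$, and $F$ is continuous on $(0,1]$. The value $b=F(0)$ enters only the second slope condition, which requires $b\le h(0+)=F(0+)$. Therefore $F\mapsto(h,b)$ is an affine bijection from $\mathcal F^*$ onto

$$
\{(h,b);\ h\in\mathcal H,\ 0\le b\le h(0+)\}.
$$

The subclass with $F(0)=0$ is another affine copy of $\mathcal H$, and Theorem 3.1 holds for it unchanged. For the whole of $\mathcal F^*$, one more condition is needed.

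COROLLARY 4.1. *A function $F\in\mathcal F^*$ is an extreme point of $\mathcal F^*$ if and only if it satisfies* (i) *and* (ii) *and $F(0)\in\{0,F(0+)\}$.*

PROOF. Suppose that $(h,b)$ is extreme. Varying $b$ alone shows that $b=\theta h(0+)$ with $\theta\in\{0,1\}$. The map $g\mapsto(g,\theta g(0+))$ is affine and injective on $\mathcal H$, so $h$ is extreme in $\mathcal H$.

Conversely, if $h$ is extreme, any two pairs with midpoint $(h,b)$ have first coordinate $h$. Their second coordinates lie in $[0,h(0+)]$, so they coincide if $b$ is an endpoint of this interval. Now apply Theorem 3.1. $\square$

**5. Conclusion.** In the variable $h$, the doubly star-shaped functions are cut out by the three linear constraints (2). Formula (5) collects the slack in these constraints, and $h>0$ is extreme exactly when the result is zero.

The same argument applies to the diagonals $\delta$ of lower semilinear copulas, which are those satisfying $\delta\le x\delta'\le2\delta$ almost everywhere [Maislinger and Trutschnig (2024), inequality (5)]. With $h=\delta/x$ and $Dh=xh'$, the constraints are $0\le Dh\le h$ and $h(1-)=1$. Put $\alpha=Dh/h$ and $m=1$. The function (5) then satisfies $0\le\varphi\le1-x$ and $|D\varphi|=x\alpha(1-\alpha)$, so it again solves (4). Hence $\delta$ is extreme among these diagonals exactly when $x\delta'/\delta\in\{1,2\}$ almost everywhere.
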